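# Sliding Windows of Channel Symbols for Joint Coding and Control: Sharp Rates and an Arithmetic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite controlled Markov chain with a known model, connected to its controller by a noiseless channel with $m\ge2$ symbols. We ask how much average cost is lost if the encoder and controller remember only the last $N$ channel symbols, with no clock and no record of past quantizers or actions. For every communicating system, the best such policy loses $O(1/N)$. The loss is exponentially small unless, for some prior, an optimal policy makes the channel symbols i.i.d. uniform. This leads to an arithmetic criterion. Given a subring of the reals, the loss is exponentially small for all communicating systems with transition probabilities in that ring if and only if $m$ is not invertible in it. On a binary channel, for example, odd denominators guarantee exponential convergence. In contrast, there are control-free sources with positive dyadic transition probabilities and Dobrushin coefficient arbitrarily close to one whose loss is $\Theta(1/N)$. Every rate $N^{-\alpha+o(1)}$ with $\alpha>1$ also occurs for some controlled system.

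## I. Introduction

Optimal policies in networked control are functions of a conditional distribution, which must be replaced by finite memory for implementation. Hubbard, Cregg and Yüksel [1] use a sliding window for this purpose, and prove exponential near optimality under a mixing condition.

Their window holds the last $N$ channel symbols together with the last $N$ quantizers and control maps. Each stored map was computed from an earlier window. The policy is therefore recursive: it can retain information indefinitely, and two stations whose memories disagree need not agree again.

We ask what happens when the window holds *only the channel symbols*. Such a memory can be rebuilt by listening to the channel for $N$ steps. We find that mixing is neither necessary nor sufficient for exponential convergence in this case. Slow convergence requires an optimal symbol stream with no redundancy, and a divisibility condition rules this out.

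### A. Problem Setup

Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces, and let $d=|\mathbb X|$. Let $P(x'|x,u)$ be the transition kernel and $c:\mathbb X\times\mathbb U\to[0,1]$ the cost. The channel alphabet is $\mathbb M=\{0,\dots,m-1\}$, $m\ge2$, with addition modulo $m$.

Under an *admissible* policy, the encoder sends $q_t\in\mathbb M$ as a function of $(x_{[0,t]},q_{[0,t-1]})$, and the controller selects $u_t$ as a function of $q_{[0,t]}$. We write $c_t=c(x_t,u_t)$.

**Assumption I.1.** The system is *communicating*: for all $x,x'$, some finite sequence of actions leads from $x$ to $x'$ with positive probability.

This assumption is in force throughout. Let $V_T(\pi)$ be the minimum of $E[\sum_{t<T}c_t]$ over admissible policies when $x_0\sim\pi$, and let
$$g^*=\lim_{T\to\infty}V_T(\pi)/T.$$
Lemma II.1 and Theorem III.1 show that this limit exists, does not depend on $\pi$, and is the optimal average cost.

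A *prescription* is a pair $(Q,\eta)$ with $Q:\mathbb X\to\mathbb M$ and $\eta:\mathbb M\to\mathbb U$. Applying it at time $t$ gives $q_t=Q(x_t)$ and $u_t=\eta(q_t)$. Let $\mathcal A$ be the set of prescriptions.

**Definition I.1.** A *register policy* of length $N$ is a map $\gamma:\mathbb M^N\to\mathcal A$. At time $t$ it applies $\gamma(w_t)$, where $w_t=q_{[t-N,t-1]}$ and the initial content $w_0$ is arbitrary. We set
$$J(\gamma)=\max_{x_0,w_0}\lim_{T\to\infty}\frac1TE\Big[\sum_{t<T}c_t\Big],\qquad \Delta_N=\min_\gamma J(\gamma)-g^*.$$

The limit exists because $(x_t,w_t)$ is a finite Markov chain. We say that $\Delta_N$ is *exponentially small* if $\Delta_N\le Ce^{-aN}$ for constants $C,a>0$ that may depend on the system.

### B. Literature review and contributions

The structure of optimal policies is due to Witsenhausen [2] and Walrand and Varaiya [3]. For discounted cost, [1] bounds the loss of a window of symbols and prescriptions by a multiple of $(2(1-\delta))^N$, where $\delta$ is the least Dobrushin coefficient of the matrices $P(\cdot|\cdot,u)$. That analysis extends [4] for zero-delay coding and [5] for partially observed control. For average distortion without control, Wood, Linder and Yüksel [6] obtain a loss of $O(1/T)$ with codes of period $T$, which use a shared clock.

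Finite-state transmission systems were studied in [7], and causal sliding-block encoders for binary sources in [8]. The closest result on windows of symbols alone is due to Kaspi and Merhav [9, Theorem III]. They replace a finite-state decoder by such a window, at a penalty that vanishes with its length. Their codes have variable rate and may depend on time. Here the rate is fixed, and time must be inferred from the window.

Several of our tools have classical antecedents. Block codes were converted to sliding-block codes in [10]. An entropy gap makes room for markers in Krieger's embedding theorem [11]. Relabeling symbols to synchronize an automaton is the subject of the road coloring theorem [12]. Unavoidable patterns in sliding functions of i.i.d. variables are studied in [13]. We do not use the theorems of these four papers.

**Contributions.** Under Assumption I.1, we prove the following.

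(i) $\Delta_N\le264H/N$, where $H$ is a hitting time parameter of the plant (Theorem III.1).

(ii) $\Delta_N$ is exponentially small unless an optimal policy produces i.i.d. uniform symbols from some prior (Theorem IV.1). This exception is impossible when $1/m$ lies outside the ring generated by the transition probabilities (Theorem IV.2).

(iii) The order $1/N$ is attained by strictly positive control-free sources with Dobrushin coefficient arbitrarily close to one (Theorem V.1). Consequently, the condition on the ring is exact (Theorem V.2). Every polynomial exponent above one also occurs (Theorem V.3).

These results concern the best register policy for a known model. We do not study how to learn it.

### C. Notation

We write $\Pr$ for probability and $0^L$ for the word of $L$ zeros. The instruction "send $q$" means a constant quantizer, with an arbitrary fixed action unless one is specified. All rings contain $1$, and $\mathbb Z[P]$ is the subring of $\mathbb R$ generated by the numbers $P(x'|x,u)$.

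## II. Structural Results and Frames

### A. Finite Horizon Policies

A *tree policy* assigns a prescription to each finite history of channel symbols. For $a=(Q,\eta)$, the predictor update is
$$F(\pi,a,q)=\frac{\sum_{x\in Q^{-1}(q)}\pi(x)P(\cdot|x,\eta(q))}{\pi(Q^{-1}(q))},$$
defined arbitrarily if the denominator vanishes. We use one result from the literature.

**Theorem II.1** ([3], [1, Section II]). With $V_0=0$,
$$V_T(\pi)=\min_{a=(Q,\eta)}\Big\{\sum_x\pi(x)c(x,\eta(Q(x)))+\sum_q\pi(Q^{-1}(q))V_{T-1}(F(\pi,a,q))\Big\}.\tag{1}$$
Following a fixed choice of minimizers gives a tree policy $\sigma_{T,\pi}$ which attains $V_T(\pi)$.

In particular, $V_T$ is a minimum of linear functions with coefficients in $[0,T]$. It is therefore concave and $T$-Lipschitz in the $\ell_1$ norm.

For each target state $x^*$, there is a periodic action sequence under which $x^*$ has finite expected hitting time from every state. To construct it, treat the initial states one at a time. For each, choose a state reachable from it under the action word built so far, and append a word leading from that state to $x^*$. The final word visits $x^*$ with positive probability from every initial state, and we repeat it periodically.

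Fix these sequences, and let $H$ be $3$ plus the largest expected hitting time over all initial states and targets.

**Lemma II.1.**

(i) There is $g^*\in[0,1]$ such that $|V_T(\pi)-Tg^*|\le H$ for all $T$ and $\pi$.

(ii) Let $x_0\sim\pi$ and use $\sigma_{T,\pi}$. If $\tau\le T$ and each event $\{\tau\le t\}$ is determined by $q_{[0,t-1]}$, then $E[\sum_{t<\tau}(c_t-g^*)]\le2H$.

**Proof.** Let $\overline V_T$ and $\underline V_T$ be the maximum and minimum of $V_T$. By concavity, the minimum is attained at the point mass of some state $x^*$.

From any prior, apply the action sequence for $x^*$ while the encoder signals whether $x_t=x^*$. From the hitting time onward, use the optimal policy for the point mass at $x^*$. Its first symbol is deterministic, so the signal can replace it. Hence $\overline V_T\le\underline V_T+H$.

By (1), $\overline V_T$ is subadditive and $\underline V_T$ is superadditive. By Fekete's lemma, $\overline V_T/T$ and $\underline V_T/T$ have a common limit $g^*$, and $\underline V_T\le Tg^*\le\overline V_T$. This proves (i).

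For (ii), let $\pi_t$ be the predictor. Equation (1) and optional stopping give
$$E\Big[\sum_{t<\tau}c_t\Big]=V_T(\pi)-E[V_{T-\tau}(\pi_\tau)].$$
Apply (i) to both terms. ⋄

### B. Frames and Headers

Our policies use a *marker* $0^L$, with $2\le L\le N$. A time $t$ is a *boundary* if $w_t$ ends with the marker. A *frame* runs from one boundary up to the next. The *excess* of a time interval is the sum of $c_t-g^*$ over it.

**Lemma II.2.** Suppose that under $\gamma$ the first boundary and all frame lengths are bounded by a constant. Suppose also that, from every state and register content at a boundary, the expected excess of the frame is at most $\varepsilon$ times its expected length. Then $J(\gamma)\le g^*+\varepsilon$.

**Proof.** Sum $c_t-g^*-\varepsilon$ over all frames that start before $T$. By the Markov property, the expectation is nonpositive. This sum differs from the sum over $t<T$ by a bounded amount. ⋄

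Fix a state $x^*$ and an action $u^*$. Each frame begins with the following *header*.

1. Send $1$.
2. Run the action sequence for $x^*$, sending $1$ while $x_t\ne x^*$. When $x_t=x^*$, send $0$ and apply $u^*$.
3. Send $1$ and apply $u^*$.

The header is a tree policy, contains no marker, and has expected length at most $H$. The state following it has a fixed law $\nu$, independently of the header's length and of everything before the header.

We abort a header that is unfinished after $n$ steps, and then send zeros until a boundary occurs. If $n\ge2H$, the probability of an abort is at most $H/n\le1/2$.

## III. Near Optimality of Register Policies

Inserting a marker of length $\log N$ in every window would lose order $(\log N)/N$. To remove the logarithm, we scramble the symbols and wait until most of a marker appears by chance. As the end of the window approaches, we accept shorter partial markers.

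**Theorem III.1.** Under Assumption I.1, $\Delta_N\le264H/N$ for every $N\ge1$.

**Proof.** Let $n=\lfloor N/3\rfloor$. We may assume $n\ge2H\ge6$, since otherwise the bound exceeds $1$. Set $k_0=\lfloor\log_m n\rfloor$ and $L=k_0+2\le n$.

*The policy.* Fix a key $s\in\mathbb M^n$. A successful header is followed by a *body*. It runs $\sigma_{n,\nu}$, whose symbols $z_1,z_2,\dots$ are transmitted as $z_j+s_j$.

Let $R_j$ be the number of trailing zeros among the first $j$ transmitted symbols of the body. The body stops after
$$\tau=\min\{j\ge1:m^{R_j}\ge n-j\}\le n-1$$
steps. Since $m^{k_0+1}>n$, no run in the body is longer than $k_0+1<L$. We then send $L-R_\tau$ zeros to complete the marker.

To implement this with a register, locate the last occurrence of $0^L$ and treat the symbols after it as the history of the current frame. If there is no occurrence, or the history is impossible, send $0$. Since $2n+L\le N$, the marker remains visible throughout the header and body. After $N$ steps without a boundary the register contains no marker, so zeros are sent. Thus the wait for a boundary never exceeds $N+L$.

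*Choice of key.* Choose $s$ uniformly at random. The sequence $z$, continued to length $n$, does not depend on $s$. The symbols $z_j+s_j$ are therefore i.i.d. uniform.

For $j\le n/4$ we have $\Pr(m^{R_j}\ge n-j)\le1/(n-j)\le4/(3n)$. Hence $\Pr(\tau\le n/4)\le1/3$, and
$$E[\tau]\ge n/6.\tag{2}$$

For $1\le k\le k_0$, let $I_k=\{j:m^{k-1}\le n-j<m^k\}$, and let $C_k$ count the occurrences of $0^k$ lying inside $I_k$. These intervals are disjoint, so the $C_k$ are independent. There are at least $m^k/2-(k-1)\ge m^k/4$ starting positions in $I_k$, so $E[C_k]\ge1/4$. Separating disjoint and overlapping occurrences gives
$$E[C_k^2]\le E[C_k]^2+\Big(1+2\sum_{i\ge1}m^{-i}\Big)E[C_k]\le E[C_k]^2+3E[C_k].$$
By the Cauchy–Schwarz inequality, $\Pr(C_k>0)\ge1/13$.

If $C_k>0$, the body stops no later than the end of that occurrence. Then $m^{R_\tau}\ge n-\tau\ge m^{k-1}$. It follows that $\Pr(k_0-R_\tau>i)\le(12/13)^i$ for all $i\ge0$, and so
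$$E[L-R_\tau]\le15.\tag{3}$$

Put $\varepsilon=6(6H+15)/n$. By (2) and (3), the inequality
$$6H+E[L-R_\tau]\le\varepsilon E[\tau]\tag{4}$$
holds on average over keys. Fix a key for which it holds.

*Cost.* Let $p\ge1/2$ be the probability that the header succeeds. The header contributes at most $H$ to the expected excess, and the zeros after an abort contribute at most $LH/n\le H$. By Lemma II.1(ii) and (4), the expected excess of a frame is at most
$$2H+p\big(2H+E[L-R_\tau]\big)\le\varepsilon pE[\tau].$$
Its expected length is at least $pE[\tau]$, so Lemma II.2 gives $\Delta_N\le\varepsilon$. Finally, $H\ge3$ and $n\ge N/4$ give $\varepsilon\le264H/N$. ⋄

## IV. Exponential Near Optimality

Permuting the labels of a quantizer costs nothing if the controller undoes the permutation. When the symbols are redundant, the permutations can be detected from the transmitted stream. We use them to store a clock and a rounded predictor, which allows frames exponentially longer than the register.

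### A. Redundancy of Optimal Policies

**Definition IV.1.** A pair consisting of a prior and a tree policy is *saturating* if its channel symbols are i.i.d. uniform. The problem is *saturated* if some saturating pair has average cost $g^*$.

**Lemma IV.1.** If the problem is not saturated, there are $k\ge1$ and $r\in(0,\ln m]$ with the following property. For every positive multiple $n$ of $k$, every $T\ge n$ and every $\pi$, there is a set $Z\subset\mathbb M^n$ such that, under $(\pi,\sigma_{T,\pi})$,
$$|Z|\le m^ne^{-rn},\qquad \Pr(q_{[0,n-1]}\notin Z)\le e^{-rn}.$$

**Proof.** Let $\mathcal K_k$ be the set of pairs of a prior and a tree policy of depth $k$ whose expected total cost is at most $kg^*+2H$. This set is compact.

Suppose that every $\mathcal K_k$ contains a pair whose symbols are uniform on $\mathbb M^k$. For $j\le k$, its first $j$ steps cost at most $jg^*+3H$, because the remaining steps cost at least $(k-j)g^*-H$. Pass to a subsequence along which the priors converge and the prescription at each history is eventually constant. The limit is a saturating pair with average cost $g^*$, a contradiction.

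Choose $k$ so that no pair in $\mathcal K_k$ has uniform symbols. By the Cauchy–Schwarz inequality and compactness, there is $r\in(0,\ln m]$ such that the symbol law $p$ of every pair in $\mathcal K_k$ satisfies
$$\sum_{z\in\mathbb M^k}\sqrt{p(z)m^{-k}}\le e^{-rk}.\tag{5}$$

Under $(\pi,\sigma_{T,\pi})$, condition on a history of length $ik\le n-k$ that has positive probability. The continuation has the form $(\pi',\sigma_{T-ik,\pi'})$, and its first $k$ steps belong to $\mathcal K_k$ by Lemma II.1(ii). Applying (5) successively, the law $p_n$ of the first $n$ symbols satisfies
$$\sum_z\min\{p_n(z),m^{-n}\}\le\sum_z\sqrt{p_n(z)m^{-n}}\le e^{-rn}.$$
Take $Z=\{z:p_n(z)>m^{-n}\}$. ⋄

### B. Storing the Predictor in the Labels

**Theorem IV.1.** Under Assumption I.1, if the problem is not saturated, then $\Delta_N$ is exponentially small.

**Proof.** Take $k,r$ from Lemma IV.1. Let $n$ be the largest multiple of $k$ with $5n\le N$, and set
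$$B=\big\lfloor e^{rn/(2d+4)}/n\big\rfloor,\qquad T=Bn.$$
It suffices to treat large $N$, so assume $n\ge2H$ and $T\ge\max\{2N,3(2d)^d\}$. The marker is $0^n$.

*Step 1: The body.* Let $\mathcal G$ be the set of distributions on $\mathbb X$ whose masses are multiples of $1/(dT^2)$. Choose a rounding map $\rho$ into $\mathcal G$ with $\|\rho(\pi)-\pi\|_1\le T^{-2}$.

A *tag* is a pair $\ell=(i,\hat\pi)$ with $0\le i<B$ and $\hat\pi\in\mathcal G$. The number $K$ of tags is at most $(2d)^dT^{2d+1}$. Associate with $\ell$ the policy $\sigma_\ell=\sigma_{T-in,\hat\pi}$, the corresponding set $Z_\ell$ from Lemma IV.1, and a key $s_\ell\in\mathbb M^n$.

The body consists of $B$ blocks of length $n$, starting with the tag $(0,\rho(\nu))$. A block with tag $\ell=(i,\hat\pi)$ runs $\sigma_\ell$, and transmits its symbols $z$, one at a time, as $z+s_\ell$. The next tag is
$$f(\ell,z)=(i+1,\rho(\pi')),$$
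where $\pi'$ is the predictor obtained from $\hat\pi$ along $z$ under $\sigma_\ell$.

For the analysis, define an *ideal body*, started from the law $\nu$. Before each block, alter its state by a maximal coupling, so that the conditional law of the state given the earlier $z$-symbols becomes the $\hat\pi$ of the current tag. By induction, the conditional law before the alteration is the unrounded predictor. Thus the probability that the state is ever altered is at most $BT^{-2}\le1/T$.

Write $\pi_i'$ and $\hat\pi_i$ for the unrounded and rounded predictors at block $i$. By (1), the expected cost of that block is
$$E[V_{T-in}(\hat\pi_i)]-E[V_{T-(i+1)n}(\pi'_{i+1})].$$
Each rounding changes the value function by at most $1/T$. Summing over blocks, the excess $Y'$ of the ideal body satisfies
$$E[Y']\le V_T(\nu)-Tg^*+1\le H+1.\tag{6}$$
The tags and $z$-symbols of the ideal body do not depend on the keys.

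*Step 2: The keys.* Call the elements of $Z_\ell+s_\ell$ the *codewords* of $\ell$. The transmitted ideal body is *readable* if:

(a) every block is a codeword of its own tag;

(b) for no other pair of a position and a tag do the $n$ symbols starting at that position form a codeword of that tag;

(c) the word $0^n$ does not occur.

Choose the keys independently and uniformly. Condition (a) fails with probability at most $Be^{-rn}$.

Now condition on the tags and $z$-symbols. The tags used are distinct, so their keys concatenate to a uniform word $S\in\mathbb M^T$. Thus (c) fails with probability at most $Tm^{-n}\le Te^{-rn}$.

For a pair in (b), with tag $\ell$, subtract $s_\ell$ from the $n$ transmitted symbols. If $\ell$ is not used in the body, the difference is uniform by independence. If $\ell$ is used, the position is offset from its block by some $j\ne0$. The difference is then a fixed word plus $(S_{t+j}-S_t)_t$, where $t$ ranges over that block. This is again uniform: taking the coordinates in increasing order if $j>0$, and in decreasing order if $j<0$, each involves a new entry of $S$. So each pair violates (b) with probability at most $e^{-rn}$.

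Since $e^{-rn}\le T^{-(2d+4)}$, the body is unreadable with probability at most
$$3TKe^{-rn}\le3(2d)^dT^{-2}\le1/T.$$
Fix keys for which this bound holds.

*Step 3: The register policy.* Define a *reader*
$$\phi:\mathbb M^{2n}\to\{0,\dots,T-1\}\times\mathcal A,$$
which returns a clock value and a prescription. It finds the last occurrence of a codeword in its input. Suppose this is $z+s_\ell$ for a unique tag $\ell=(i,\hat\pi)$ with $i+1<B$, and that it is followed by a word $\omega$ of length less than $n$. The reader then returns the clock value $(i+1)n+|\omega|$, and the prescription used by a block with tag $f(\ell,z)$ after transmitting $\omega$. In all other cases it returns a fixed arbitrary value.

After $j$ symbols of a readable body, where $2n\le j<T$, the reader applied to the last $2n$ symbols returns $j$ and the correct prescription.

At time $t$, the policy follows the first applicable rule.

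- **R1.** If $w_t$ contains a marker, treat the symbols after its last occurrence as the history of a header followed by a body, and act accordingly. Send $0$ if the header was aborted or the history is impossible.
- **R2.** Apply $\phi$ to $q_{[t'-2n,t'-1]}$ for $t'=t-n,\dots,t$. If the clock increases by exactly one at each step, use the prescription read at $t'=t$.
- **R3.** Send $0$.

These rules depend only on $w_t$.

*Step 4: Recovery from any register content.* Consider an interval with no boundary. After its first $N$ steps, R1 no longer applies. Rule R2 applies at most $T$ times in succession, because the clock increases. At most $n$ successive uses of R3 produce a boundary.

Suppose R2 applies at time $t-1$ and R3 at time $t$. Then the clock values at $t-1$ and $t$ are inconsistent. This pair is tested at every time $t,\dots,t+n-1$, so R3 continues until a boundary occurs.

Consequently, on every trajectory the wait for a boundary is at most $N+n+T+n\le2T$.

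*Step 5: Cost.* Condition on a successful header. Start the ideal body from the actual state, and drive both systems with the same plant noise. Let $G$ be the event that the ideal body is unaltered and readable. Then $\Pr(G)\ge1-2/T$.

On $G$, the two systems agree for $T$ steps. To see this, suppose they agree for $j<T$ steps. No new marker has appeared. If the opening marker is still visible, R1 gives the correct prescription. Otherwise $j>N-2n\ge3n$, so all $n+1$ clock readings are correct, and R2 gives the correct prescription. After $T$ steps the clock cannot increase further, so R3 produces a boundary within $n$ steps.

Let $Y$ be the excess from the end of the header to the next boundary. On $G$ we have $Y\le Y'+n$. On every outcome $Y\le2T$ and $Y'\ge-T$. By (6),
$$E[Y]\le H+1+n+3T\cdot\frac2T=H+n+7.$$
The header and any zeros after an abort take at most $2n$ steps. The expected frame length is at least $\frac12(1-2/T)T\ge T/4$. Lemma II.2 gives
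$$\Delta_N\le\frac{4(3n+H+7)}{T}.$$
Since $n\ge N/5-k$, this is exponentially small. ⋄

### C. An Arithmetic Condition

**Theorem IV.2.** If $1/m\notin\mathbb Z[P]$, there is no saturating pair. Hence, under Assumption I.1, $\Delta_N$ is exponentially small for every cost function. The condition $1/m\notin\mathbb Z[P]$ holds:

(i) when the transition probabilities are rational, with a common denominator that is not divisible by some prime factor of $m$;

(ii) for Lebesgue-almost every kernel with any given pattern of zero entries.

**Proof.** Put $\mathsf R=\mathbb Z[P]$, and suppose that $(\pi,\sigma)$ is saturating. Under $\sigma$, the probability that the first $t$ symbols are zero, given $x_0=x$, is a sum of products of transition probabilities. It therefore lies in $\mathsf R$. Averaging over $x$ gives
$$m^{-t}\in\sum_{x\in\mathbb X}\pi(x)\mathsf R\qquad\text{for all }t\ge0.$$
The right side is a finitely generated $\mathsf R$-module, and $\mathsf R$ is Noetherian by Hilbert's basis theorem. The increasing chain of submodules
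$$\mathsf R\subset m^{-1}\mathsf R\subset m^{-2}\mathsf R\subset\cdots$$
must therefore stabilize. Thus $m^{-t-1}\in m^{-t}\mathsf R$ for some $t$, which gives $1/m\in\mathsf R$. This proves the first claim, and Theorem IV.1 gives the second.

In case (i), $\mathsf R\subset\mathbb Z[1/D]$ for the common denominator $D$, and $1/m\notin\mathbb Z[1/D]$.

For (ii), $1/m\in\mathsf R$ means that $\psi(P)=1/m$ for one of countably many integer polynomials $\psi$. The kernels with a given zero pattern form the relative interior of a product of simplices. At a vertex of this product, $\psi$ takes an integer value. Hence $\psi-1/m$ does not vanish identically on the product, and its zero set there is null. ⋄

## V. Lower Bounds

### A. A Rapidly Mixing Source with Loss of Order $1/N$

The Dobrushin coefficient of a stochastic matrix is $\min_{x,\tilde x}\sum_{x'}\min\{P(x'|x),P(x'|\tilde x)\}$.

**Theorem V.1.** Let $m\ge2$ and $\theta\in(0,1)$. There is a control-free problem with strictly positive transition probabilities in $\mathbb Z[1/m,\theta]$ and Dobrushin coefficient $1-\theta$, such that
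$$\Delta_N\ge\frac{\theta}{16m^2(N+1)}\qquad\text{for all }N\ge1.$$
This lower bound on the loss holds from every initial condition. It remains valid when only the controller is restricted to a register and the encoder is any admissible encoder.

**Proof.** The state is $x_t=(y_t,o_t)\in\mathbb M^2\times\mathbb M^2$. For $t\ge1$, the pairs $y_t=(y_t^0,y_t^1)$ are i.i.d. uniform. Independently, $o_{t+1}$ equals $y_t$ with probability $\theta$, and is otherwise a fresh uniform pair. Thus
$$P(y',o'|y,o)=m^{-2}\big(\theta\mathbf 1_{\{o'=y\}}+(1-\theta)m^{-2}\big),$$
which has the stated properties.

An action is a triple $(v,\hat y,\hat o)\in\{0,1\}\times\mathbb M\times\mathbb M$. Define the error events and the cost by
$$A_t=\{\hat y_t\ne y_t^{v_t}\},\qquad A_t'=\{\hat o_t\ne o_t^{1-v_t}\},\qquad 4m^2c_t=3(1+m^2)\mathbf 1_{A_t}+\mathbf 1_{A_t'}.$$
Put $\mu=1-1/m$. The *alternating policy* uses $v_t=t\bmod2$, $\hat y_t=q_t=y_t^{v_t}$ and $\hat o_t=q_{t-1}$. It shows that
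$$4m^2g^*\le(1-\theta)\mu.\tag{7}$$

Now fix a register controller and any admissible encoder, and take $t\ge2$. Call a register content $w$ *clean* if the $m$ actions available at $w$ have a common first coordinate $v(w)$ and distinct second coordinates.

If $w$ is not clean, there are $i,j$ such that neither $(0,i)$ nor $(1,j)$ is an available value of $(v,\hat y)$. Then $y_t=(i,j)$ forces $A_t$. Since $y_t$ is independent of $w_t$, the event $D_t=A_t\cup\{w_t\text{ is not clean}\}$ satisfies
$$\Pr(D_t)\le(1+m^2)\Pr(A_t).\tag{8}$$

For clean $w$, let $h(w,y)$ be the unique symbol that produces $\hat y=y^{v(w)}$. For other $w$, put $v(w)=0$ and $h(w,y)=y^0$. Outside $D_t$ we have $q_t=h(w_t,y_t)$. Let $\Phi(w,y)$ be the content obtained by shifting $h(w,y)$ into $w$, and set
$$\tilde w_t=\Phi(w_{t-1},y_{t-1}),\qquad S_t=\{v(\tilde w_t)=v(w_{t-1})\}.$$
The event $S_t$ is a failure to alternate.

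*A failure to alternate is costly.* Outside $D_{t-1}\cup D_t$, the action at time $t$ is the one selected by the content $\tilde w_t$ and the symbol $h(\tilde w_t,y_t)$. The latter action and the event $S_t$ are determined by
$$\big(w_{t-1},\;y_{t-1}^{v(w_{t-1})},\;y_t\big).$$
Condition on these variables. On $S_t$, the coordinate of $o_t$ that this action must guess is uniform, so the guess is wrong with probability $\mu$. Outside $S_t$, it is wrong with probability at least $(1-\theta)\mu$. Hence
$$\Pr(A_t')\ge(1-\theta)\mu+\theta\mu\Pr(S_t)-\Pr(D_{t-1})-\Pr(D_t).\tag{9}$$

*Alternation cannot last.* Put $W_0=w_t$ and $W_{j+1}=\Phi(W_j,y_{t+j})$. Given $W_0$, the symbols shifted in are i.i.d. uniform, so $W_N$ and $W_{N+1}$ have the same conditional law. The probabilities of the two events
$$v(W_N)\equiv v(W_0)+N,\qquad v(W_{N+1})\equiv v(W_0)+N+1\pmod 2$$
therefore sum to one. Both events occur whenever none of $D_s,S_{s+1}$, $t\le s\le t+N$, occurs. It follows that
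$$\sum_{s=t}^{t+N}\big(\Pr(D_s)+\Pr(S_{s+1})\big)\ge\frac12.\tag{10}$$

By (8) and (9),
$$4m^2\sum_{t<T}E[c_t]\ge T(1-\theta)\mu+\sum_{t=2}^{T-1}\big(\Pr(D_t)+\theta\mu\Pr(S_t)\big)-O(1).$$
Combining this with (7), (10) and $\mu\ge1/2$ proves the bound. ⋄

**Theorem V.2.** Let $m\ge2$, and let $\mathsf R$ be a subring of $\mathbb R$. The following are equivalent.

(i) For every finite communicating system with transition probabilities in $\mathsf R$, and every cost function, $\Delta_N$ is exponentially small.

(ii) For every such system and cost function, $\Delta_N=o(1/N)$.

(iii) $1/m\notin\mathsf R$.

**Proof.** Theorem IV.2 gives (iii)⇒(i), and (i)⇒(ii) is immediate. If $1/m\in\mathsf R$, Theorem V.1 with $\theta=1/m$ contradicts (ii). ⋄

### B. Intermediate Rates

**Theorem V.3.** For every $m\ge2$ and $\alpha>1$, there is a finite communicating problem with $\Delta_N=N^{-\alpha+o(1)}$.

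**Proof.** Put $\lambda=m^{1-\alpha}$. The state is $(y,e)\in\mathbb M\times\{0,1,*\}$, and the action is $(\hat y,v)\in\mathbb M\times\{0,1\}$. The $y_t$, $t\ge1$, are i.i.d. uniform. Let $\xi_t$ be independent Bernoulli$(\lambda)$ variables.

Set $e_{t+1}=v_t$ if $y_t\ne0$, or if both $e_t\ne*$ and $\xi_t=1$. Otherwise set $e_{t+1}=*$. The cost is $1$ if $\hat y\ne y$ or $v=e$, and $0$ otherwise. The system is communicating. Sending $y_t$ and alternating $v_t$ shows that $g^*=0$.

*Upper bound.* Use $\hat y_t=q_t=y_t$. Let $v_t$ be the parity of the number of symbols following the last occurrence of $0^L$ in $w_t$, or $0$ if there is no occurrence. For $t>N$, a cost can arise only if $w_t$ contains no $0^L$, or if it ends with $0^L$ and the last $L$ variables $\xi$ all equal $1$. Hence
$$\Delta_N\le(1-m^{-L})^{\lfloor N/L\rfloor}+m^{-\alpha L}.$$
For large $N$, the choice $L=\lfloor\log_m(N/\ln^3N)\rfloor$ gives $\Delta_N\le N^{-\alpha+o(1)}$.

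*Lower bound.* Call $w$ clean if its map $q\mapsto\hat y$ is a bijection. Let $h(w,\cdot)$ be the inverse of that map if $w$ is clean, and the identity otherwise. For $t\ge1$, the event $D_t=\{c_t=1\}\cup\{w_t\text{ is not clean}\}$ satisfies $\Pr(D_t)\le(m+1)E[c_t]$.

Define $W_j$ from $W_0=w_t$ as in the proof of Theorem V.1. Let $b_j$ be the $v$-coordinate of the action selected by $W_j$ and $h(W_j,y_{t+j})$. Take $L=\lceil\log_m(4N+8)\rceil$.

The variables $b_{L+N+1}$ and $b_{L+N+2}$ have the same law, and each is independent of $b_L$. As before, with probability at least $1/2$ there is an index $j\in[L+1,L+N+2]$ with $b_j=b_{j-1}$. Take the first such index. A union bound over the $N+2$ possible indices shows that, with probability at least $1/4$, it exists and $y_{[t+j-L,t+j-1]}\ne0^L$.

This event and $j$ depend only on $w_t$ and $(y_s)_{s\ge t}$. Hence, with probability at least $\lambda^L/4$, we also have $\xi_s=1$ for $t+j-L\le s<t+j$. In that case $e_{t+j}\ne*$, so $e_{t+j}=v_{t+j-1}$.

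If no $D_s$ occurred for $t\le s\le t+j$, we would then have $v_{t+j}=b_j=b_{j-1}=e_{t+j}$. This gives $c_{t+j}=1$, a contradiction. Therefore $\sum_{s=t}^{t+L+N+2}\Pr(D_s)\ge\lambda^L/4$, and
$$\Delta_N\ge\frac{\lambda^L}{4(m+1)(L+N+3)}=\Omega(N^{-\alpha}).$$
⋄

**Remark V.1.** The exponential order in Theorem IV.2 cannot be improved in general. In the last example, delete $*$ and set $e_{t+1}=v_t$. Give $y_t$ mass $2/(m+1)$ at zero and $1/(m+1)$ elsewhere, so that Theorem IV.2(i) applies. Now $\Pr(D_t)\le(m+2)E[c_t]$. With probability at least $(m+1)^{-N-2}$, the first $N+2$ symbols shifted in are all zero. Then $b_N=b_{N+1}$, which forces some $D_s$ with $t\le s\le t+N+1$. Thus $\Delta_N=e^{-\Theta(N)}$.

## VI. Comparison of the Two Kinds of Window

(i) [Stored prescriptions] In Theorem V.1, the alternating policy needs only $(q_{t-1},Q_{t-1})$, so it is a window policy of length one in the sense of [1]. It is exactly optimal: the proof shows that every register policy costs more, while register policies approach $g^*$ by Theorem III.1. For this source, one stored quantizer achieves what no finite number of stored symbols can.

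(ii) [Mixing] Theorem IV.2 applies to many kernels with Dobrushin coefficient zero. Taking $\theta=m^{-j}$ in Theorem V.1 gives loss $\Theta(1/N)$ with transition probabilities in $\mathbb Z[1/m]$ and coefficient arbitrarily close to one. By Theorem IV.2(i), arbitrarily small perturbations of these sources have exponentially small loss, with constants depending on the perturbation.

(iii) [Cost criterion] For discount factor $\beta$ and a register that we may initialize, the question has a simple answer. Starting from $0^{N-1}1$, the register determines both the time and the full symbol history for $N$ steps. The loss is then at most $\beta^N/(1-\beta)$. Average cost measures performance after this initial information has left the register.

## VII. Extension to Noisy Channels without Feedback

Consider an irreducible control-free source, and a channel that changes each symbol with probability at most $\varepsilon$. Let the encoder fill its register with the symbols sent, and the decoder with the symbols received.

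Channel errors do not affect the source or the encoder. The decoder acts as in the noiseless system whenever the last $N+1$ symbols arrive correctly. The best register policy therefore has average cost at most
$$g^*+\Delta_N+(N+1)\varepsilon,$$
where $g^*$ is the noiseless optimum.

Optimizing $N$ as $\varepsilon\to0$ gives a loss of $O(\sqrt\varepsilon)$ for every such source, and $O(\varepsilon\log(1/\varepsilon))$ if the problem is not saturated. Neither feedback nor a clock is needed. This argument does not cover controlled plants, where an incorrect action also disturbs the state.

## VIII. Conclusion

For finite communicating systems, a window of channel symbols alone is near optimal for average cost, and its worst rate of convergence is exactly of order $1/N$. Convergence is exponential whenever the problem is not saturated, and in particular whenever $m$ is not invertible in $\mathbb Z[P]$.

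Saturation does not by itself force slow convergence: an i.i.d. uniform $m$-ary source can be reproduced with no memory. Determining the rate of an individual saturated problem remains open, as does learning the register policies constructed here from data.
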